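\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=.6ex,leftmargin=5ex}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Span}{span}

\title{The Relative Interior Rule Can Be the Worst Rule\\ on Non-polyhedral Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The relative interior rule of Werner and Pr\r{u}\v{s}a resolves ties in
exact block-coordinate minimization. We construct a convex problem with a
single local minimum on which a cyclic run from a given point reaches the
optimum if it violates the rule, and stays bounded away from it otherwise.
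Every non-polyhedral norm yields a function of two variables on which the
rule loses to another rule, and a function of three variables on which
cyclic coordinate minimization has no ties and yet no limit point is a
coordinate-wise minimum. Both happen on open sets of starting points. We
also characterize the compact convex sets on which the rule can be
implemented continuously for all linear objectives and all subspaces.
\end{abstract}

\section{Introduction}

Block-coordinate minimization repeatedly minimizes a function exactly over
one block of variables. A block can have many minimizers, and on a
non-smooth or constrained convex problem the outcome depends on which one is
taken. Werner and Pr\r{u}\v{s}a \cite{WP} (see also \cite{WPD}) proposed to
take a point from the relative interior of the set of minimizers. They gave
two guarantees for general convex problems. First, if some choice of
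minimizers can decrease the objective from a given point, then every run
that follows their rule decreases it too. Second, if the chosen minimizer
depends continuously on the current point and the blocks are visited
periodically, then a bounded run approaches the set of points from which no
decrease is possible.

Two improvements suggest themselves. One would like the rule to match other
rules in the {\em amount\/} of decrease. One would also like to drop the
continuity assumption, or to know that it can always be met. The latter is
needed to conclude that the method solves a problem whose interior local
minima are all global, which is the criterion studied in~\cite{DW}. We show
that both improvements are false, even if the relative interior points are
chosen with full knowledge of the problem. For problems with bounded
sublevel sets that are built from a given norm, they hold exactly when the
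norm is polyhedral.

The closest earlier example is Powell's \cite{Powell}, in which coordinate
minimization of a non-convex function circles along six edges of a cube. One
of our examples has the same limit cycle but is convex. Convex examples with
non-convergent iterates were given by Bolte and Pauwels \cite{BP} for a
smooth function and by Vor\'a\v{c}ek and Werner \cite{VW} for the mid-point
rule. The former, and the constant-objective cycle in the latter, have only
optimal limit points. Our sequences keep a constant gap in the objective,
although the problems have no suboptimal interior local minima. That
discontinuous iterations can jam a descent method is classical
\cite{Zangwill}. Here no choice allowed by the rule avoids it.

\section{Main Results}
\label{sec:main}

We use the setting of~\cite{WP}. A {\em problem\/} consists of a convex
function $f\colon V\to\R$ on a Euclidean space~$V$, a non-empty closed
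convex set $X\subseteq V$, and a finite set~$\I$ of subspaces of~$V$.
Throughout, the sublevel sets $\{\,x\in X\mid f(x)\le c\,\}$ are assumed
bounded. For $x\in X$, let $M_I(x)$ be the set of minimizers of~$f$ on
$X\cap(x+I)$. We compare sequences satisfying
\begin{equation}
x_{n+1}\in M_{I_n}(x_n)
\label{eq:any}
\end{equation}
with those satisfying the {\em relative interior rule\/}
\begin{equation}
x_{n+1}\in\ri M_{I_n}(x_n).
\label{eq:ri}
\end{equation}
The {\em order\/} $(I_n)$ is a sequence in~$\I$ in which every element
occurs infinitely often.

A point $x\in X$ is a {\em local minimum\/} if $x\in M_I(x)$ for all
$I\in\I$, and an {\em interior local minimum\/} if $x\in\ri M_I(x)$ for all
$I\in\I$. It is a {\em pre-interior local minimum\/} if, for some interior
local minimum~$y$, the point $(x,f(x))$ lies in the smallest face of the
epigraph of $f|_X$ that contains $(y,f(y))$. It is proved in~\cite{WP} that
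no sequence~\eqref{eq:any} decreases~$f$ from a pre-interior local minimum,
whereas every sequence~\eqref{eq:ri} decreases~$f$ from any other point.

Let $\nu(x)$ be the infimum of $\lim f(x_n)$ over all orders and all
sequences~\eqref{eq:any} with $x_1=x$. Let $\nu_{\ri}(x)$ be the same
infimum over sequences~\eqref{eq:ri}. We examine three statements about a
problem:
\begin{itemize}
\item[(A)] $\nu_{\ri}(x)=\nu(x)$ for all $x\in X$.
\item[(B)] For every $I\in\I$ there is a continuous map $p_I\colon X\to X$
with $p_I(x)\in\ri M_I(x)$.
\item[(C)] For every $x_1\in X$ and every periodic order, there is a
sequence~\eqref{eq:ri} whose distance from the set of pre-interior local
minima tends to zero.
\end{itemize}
The convergence theorem of~\cite{WP} shows that (B) implies~(C). Note that
(A) and~(C) ask only for {\em some\/} good sequences, so a counterexample
applies to all implementations of the rule, including randomized and
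history-dependent ones. We prove the following:
\begin{itemize}
\item There is a problem in four variables with a single local minimum, and
a starting point from which a cyclic sequence~\eqref{eq:any} converges to
the optimum iff it violates~\eqref{eq:ri} (Theorem~\ref{th:reversal}).
\item For every non-polyhedral norm, (A), (B) and~(C) all fail for
unconstrained coordinate minimization of a function of two variables, which
is a maximum of five affine terms and one term containing the norm
(Theorem~\ref{th:two}).
\item For every non-polyhedral norm, there is a similar function on a cube
in~$\R^3$ whose local minima are all global. From an open set of points,
cyclic coordinate minimization meets no ties and none of its limit points is
a local minimum (Theorem~\ref{th:three}).
\item Statements (A), (B) and~(C) hold if every feasible non-ascent
direction remains such at nearby points. This property, called~(P), covers
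linear programs and convex programs with polynomial data. The limit points
in~(C) can then be made interior local minima (Theorem~\ref{th:positive}).
\item A compact convex set~$K$ has~(P) iff (B) holds on~$K$ for all linear
objectives and all subspaces. Without~(P), statement~(C) fails on
$K\times[0,1]^3$ for a smooth strongly convex objective and two subspaces
(Theorem~\ref{th:converse}).
\end{itemize}

For the Euclidean norm, the function from the second item is
\[
f(s,t)=\max\Bigl\{\,s,\;t,\;s-t,\;t-s-2,\;-s-3,\;
2t+\tfrac14\bigl(\sqrt{(s+2)^2+t^2}-s-2\bigr)\Bigr\}.
\]
Its minimum is $f(-2,-1)=-1$. Start with $s,t>0$. The minimizers over~$t$
form an interval with left endpoint~$0$. If we take this endpoint, the
minimizers over~$s$ form the interval $[-2,0]$, and from $(-2,0)$ one more
iteration reaches the optimum. But rule~\eqref{eq:ri} requires $t>0$.
However small $t$ is, the last term of~$f$ is then strictly decreasing
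in~$s$, and the interval $[-2,0]$ is replaced by a single positive
minimizer. The sequence thus never leaves the open positive quadrant, where
$f>0$.

All results concern exact minimization, as in~\cite{WP}. We do not claim
that the examples survive rounding errors or perturbations of the data.

\section{Both Endpoints Can Beat the Interior}
\label{sec:reversal}

We begin with the example whose verification is shortest. Let
\[
D=\{\,(a,b)\mid a^2\le b\le1\,\},\qquad S=\conv\{(0,0),(1,1)\}\subseteq D,
\]
and let $K=\conv\bigl((D\times\{0\})\cup(S\times\{1\})\bigr)$. We minimize
\begin{equation}
f(y,a,b,z)=b-z+\max\{(a-y)^2,\,-9a\}
\quad\text{on}\quad X=[0,2]\times K
\label{eq:four}
\end{equation}
over the three blocks $y$, $(a,b)$ and~$z$. The cyclic order visits them as
listed. The picture shows $D$, $S$ and the first few positions of $(a,b)$
in a sequence~\eqref{eq:ri}.

\begin{center}
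\begin{tikzpicture}[scale=2.3]
\draw[fill=gray!15] plot[domain=-1:1,samples=50] (\x,{\x*\x}) -- cycle;
\draw[very thick] (0,0) -- (1,1);
\node at (-.35,.62) {$D$};
\node at (.42,.58) {$S$};
\fill (-1,1) circle (.02) node[left] {start};
\foreach \a in {.8,.4,.2,.1} \fill (\a,{\a*\a}) circle (.02);
\node[below] at (0,0) {$(0,0)$};
\node[right] at (1,1) {$(1,1)$};
\end{tikzpicture}
\end{center}

\begin{theorem}
\label{th:reversal}
The only local minimum of problem~\eqref{eq:four} is its global minimum
$(0,0,0,1)$, with value~$-1$. Let $x_1=(1,-1,1,0)$.
\begin{itemize}
\item In any order, every sequence~\eqref{eq:ri} has $f(x_n)>0$ for all~$n$.
\item In the cyclic order, every sequence~\eqref{eq:any} that
violates~\eqref{eq:ri} reaches the global minimum within ten iterations.
\end{itemize}
\end{theorem}

\begin{proof}
The section of~$K$ at height $z\in[0,1]$ is $(1-z)D+zS$. It contains~$S$ and
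is contained in~$D$. An extreme point of~$D$ outside~$S$ belongs to this
section only if $z=0$. This applies to all points $(a,a^2)\in D$ with
$a\notin\{0,1\}$.

Consider a local minimum. Moving $(a,b)$ towards $(0,0)$ is always feasible.
If $a<0$, this move decreases $b$, $(a-y)^2$ and~$-9a$. Hence $a\ge0$, and
optimality in~$y$ gives $y=a$. Multiplying $(a,b)$ by $1-\epsilon$ now
changes~$f$ by $-\epsilon b+\epsilon^2a^2$, so $b=0$. Thus $a=y=0$, and
optimality in~$z$ gives $z=1$.

The iterations that we need are as follows.
\begin{itemize}
\item Block~$y$. If $a=-1$, the set of minimizers is $[0,2]$. If $a\ge0$,
the unique minimizer is $y=a$.
\item Block $(a,b)$. If $z=0$, then $f\ge a^2+(a-y)^2$, which shows that the
unique minimizer is $(y/2,y^2/4)$. If $z=1$ and $y\le1$, the unique
minimizer is $a=b=\max\{0,y-\frac12\}$.
\item Block~$z$. The unique minimizer is $z=1$ if $(a,b)\in S$, and $z=0$ if
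$b=a^2$ and $a\notin\{0,1\}$.
\end{itemize}
Therefore iterations~\eqref{eq:ri} preserve the set
\[
\{\,(y,a,a^2,0)\mid 0<y<2,\;\; a=-1\text{ or }0<a<1\,\},
\]
which contains~$x_1$ and on which $f>0$.

In the cyclic order, the first iteration chooses $y\in[0,2]$. If $0<y<2$,
all later minimizers are unique, so the sequence satisfies~\eqref{eq:ri}. If
$y=0$, the next two iterations give $a=b=0$ and $z=1$. If $y=2$, the first
round ends in $(2,1,1,1)$, the second in $(1,\frac12,\frac12,1)$, and the
third in $(\frac12,0,0,1)$. The tenth iteration sets $y=0$.
\end{proof}

\section{Objective Functions with a Non-polyhedral Norm}
\label{sec:norm}

Problem~\eqref{eq:four} has a constraint that couples two blocks. We now
show that failures occur also for single coordinates without coupling
constraints, and that any departure of a norm from polyhedrality is enough
to cause them.

In this section, $N$ is a norm on a finite-dimensional space whose unit ball
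is not a polytope. We use a theorem of Klee \cite{Klee}: a convex body is a
polytope if all its two-dimensional sections through a fixed interior point
are polygons.

\begin{lemma}
\label{th:psi}
There are vectors $a,b$ and a number~$\alpha$ such that the convex function
\[
\psi(\lambda,u)=\tfrac14\bigl(N(\lambda a+ub)-\lambda-\alpha u\bigr)
\]
has the following properties:
\begin{enumerate}[label=\rm(\roman*)]
\item $\psi\ge0$, and $\psi(\lambda,0)=0$ for $\lambda\ge0$.
\item $|\psi(\lambda,u)-\psi(\lambda',u')|\le\frac12(|\lambda-\lambda'|+|u-u'|)$.
\item For every $u>0$, the function $\psi(\cdot,u)$ is strictly decreasing
on~$\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that for all non-zero $a,b$ the function $t\mapsto N(a+tb)$ is
affine on some interval $[0,\delta]$ with $\delta>0$. By compactness,
$N$~is then piecewise affine, with finitely many pieces, on every segment
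avoiding the origin. Apply this to the sides of a parallelogram centered at
the origin. By homogeneity, every central planar section of the unit ball is
a polygon, contradicting Klee's theorem.

So there are $a,b$ for which the function is affine on no such interval.
Scale them so that $N(a)=N(b)=1$. Let $\alpha\in[-1,1]$ be the right
derivative of the function at~$0$, and let
$\varphi(t)=N(a+tb)-1-\alpha t$. By convexity, $\varphi\ge0$ on~$\R$ and
$\varphi(t)>0$ for $t>0$. Moreover, $\varphi(t)/t\to0$ as $t\downarrow0$.

For $\lambda>0$ we have $\psi(\lambda,u)=\frac14\lambda\varphi(u/\lambda)$.
Hence $(1,0)$ minimizes~$\psi$ on an open half-plane, and so on~$\R^2$. This
gives~(i). The triangle inequality gives~(ii). For $u>0$, the convex
function $\psi(\cdot,u)$ is positive on $(0,\infty)$ and tends to~$0$
at~$+\infty$. It is therefore non-increasing. If it took some value twice,
it would be constant from there on, which is impossible.
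\end{proof}

We fix such a function~$\psi$. Properties (i) and~(ii) imply
\begin{equation}
\psi(\lambda,u)\le\max\{0,-\lambda\}+|u| .
\label{eq:psi-bound}
\end{equation}

\subsection{Two Variables}

Let $X=\R^2$, let $\I$ consist of the two coordinate axes, and let
\begin{equation}
f(s,t)=\max\{\,s,\;t,\;s-t,\;t-s-2,\;-s-3,\;g(s,t)\,\},
\label{eq:two}
\end{equation}
where $g(s,t)=2t+\psi(s+2,t)$. The terms $t$, $s-t$ and $-s-3$ confine each
sublevel set to a triangle.

\begin{theorem}
\label{th:two}
The only pre-interior local minimum of~\eqref{eq:two} is its global minimum
$(-2,-1)$, with value~$-1$. Let $x_1\in(0,\infty)^2$.
\begin{itemize}
\item In any order, every sequence~\eqref{eq:ri} stays in $(0,\infty)^2$,
where $f>0$.
\item If the coordinates alternate and the smallest minimizer is always
chosen, the global minimum is reached within four iterations.
\end{itemize}
Hence {\rm(A)}, {\rm(B)} and {\rm(C)} fail.
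\end{theorem}

\begin{proof}
Using $\psi\ge0$ and~\eqref{eq:psi-bound}, respectively, we get
\begin{align}
f(s,t)&=\max\{s,\;g(s,t)\} &&\text{for } s,t\ge0,\label{eq:upper}\\
f(s,t)&=\max\{t,\;s-t,\;t-s-2,\;-s-3\} &&\text{for } t\le0.\label{eq:lower}
\end{align}
The terms $t$, $s-t$ and $-s-3$ sum to~$-3$. So $f\ge-1$, and
by~\eqref{eq:lower} equality holds exactly at $(-2,-1)$.

Fix $t>0$. The function $g(\cdot,t)$ is strictly decreasing and $g(0,t)>0$.
By~\eqref{eq:upper} and convexity, $f(\cdot,t)$ has a unique minimizer,
namely the positive solution of $s=g(s,t)$.

Fix $s>0$. We have $f(s,t)\ge s-t>s$ for $t<0$. The function $g(s,\cdot)$
vanishes at~$0$ and increases with slope at least~$\frac32$.
By~\eqref{eq:upper}, the minimizers of $f(s,\cdot)$ form the interval
$[0,\tau]$, where $\tau>0$ solves $g(s,\tau)=s$. These two observations
prove the first item.

Now let $(s,t)$ be an interior local minimum. There are three cases.
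\begin{itemize}
\item Let $t>0$. Then $s=g(s,t)>0$, so $t$ is the right endpoint of
$[0,\tau]$, a contradiction.
\item Let $-1<t\le0$. By~\eqref{eq:lower}, the minimizers of $f(\cdot,t)$
form the interval $[-2,2t]$. Hence $-2<s<2t$, and $t$ is the only active
term in~\eqref{eq:lower}. Decreasing~$t$ decreases~$f$, a contradiction.
\item Let $t\le-1$. The unique minimizer of $f(\cdot,t)$ is $s=(t-3)/2$,
where $s-t=-s-3$. If $t<-1$, the other two terms in~\eqref{eq:lower} are
inactive. Then a small increase of~$t$ leaves~$f$ unchanged while any
decrease raises it, a contradiction.
\end{itemize}
Thus $(s,t)=(-2,-1)$. Being the unique global minimum, this point gives a
one-point face of the epigraph, so there is no other pre-interior local
minimum.

With the smallest minimizers, the first update of~$t$ gives $t=0$. The next
iteration gives $(-2,0)$ and the one after it gives $(-2,-1)$. This proves
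the second item. Statements (A) and~(C) fail by the above, and (B) fails
because it implies~(C).
\end{proof}

When $t$ is updated first, the gap appears after three iterations. On no
problem can it appear after two. Indeed, let $x_1,x_2,x_3$
satisfy~\eqref{eq:any} and let $y\in\ri M_{I_1}(x_1)$. For
$0<\epsilon\le1$, the rule allows the choice $(1-\epsilon)x_2+\epsilon y$.
From there, $(1-\epsilon)x_3+\epsilon y$ is feasible along~$I_2$, and its
value tends to $f(x_3)$ as $\epsilon\to0$.

\subsection{Three Variables}

With two alternating coordinates on a box, every limit point is at least a
local minimum. The reason is that for $n\ge2$, no change of a single
coordinate of~$x_n$ gives a value below $f(x_{n+1})$, and this passes to the
limit. With three coordinates, even this is lost.

Let $\Psi(\lambda,u)=\max\{u,\,2u+\psi(\lambda,u)\}$. By Lemma~\ref{th:psi}
and~\eqref{eq:psi-bound}, for $\lambda\ge0$ we have
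\begin{equation}
\Psi(\lambda,u)=
\begin{cases}
u&\text{if }u\le0,\\
2u+\psi(\lambda,u)&\text{if }u\ge0.
\end{cases}
\label{eq:Psi}
\end{equation}
Lemma~\ref{th:psi}(ii) also gives
\begin{equation}
|\lambda'-\lambda|\le\epsilon\quad\Longrightarrow\quad
\Psi(\lambda',u+\epsilon)\ge\Psi(\lambda,u)+\epsilon .
\label{eq:Psi-mono}
\end{equation}
Write $x=(\xi_1,\xi_2,\xi_3)$, with indices modulo~$3$. Let $X=[0,2]^3$, let
$\I$ consist of the three coordinate axes, and let
\begin{equation}
f(x)=\max_{k\in\{1,2,3\}}\;\max_{\sigma=\pm1}\;
\Psi\bigl(\,2+\sigma(\xi_k-\xi_{k-1}),\;\;\sigma(\xi_{k+1}-\xi_{k-1})-1\,\bigr).
\label{eq:three}
\end{equation}

\begin{theorem}
\label{th:three}
Every local minimum of~\eqref{eq:three} on~$X$ is global, with value~$-1$.
Start from any point of~$X$ with $|\xi_2-\xi_3|>1$ and update
$\xi_1,\xi_2,\xi_3$ cyclically. Then the minimizer is unique in every
iteration and $f(x_n)>0$ for all~$n$. In particular, no limit point of
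$(x_n)$ is a local minimum.
\end{theorem}

\begin{proof}
On~$X$, the first argument of every term in~\eqref{eq:three} is
non-negative. The second arguments are the six numbers $\xi_i-\xi_j-1$ with
$i\ne j$, and we denote the corresponding terms by~$f_{ij}$. The reflection
$x\mapsto(2,2,2)-x$ preserves $X$ and~$f$.

Let $\Delta=\max_i\xi_i-\min_i\xi_i\le2$. We have $f\ge\Delta-1$, and $f=-1$
if $\Delta=0$. Suppose $\Delta>0$. After a reflection, we can assume that
the largest coordinate~$\xi_i$ exceeds the middle one by at
least~$\Delta/2$. The four terms whose first index is not~$i$ then have
second argument at most $\Delta/2-1\le0$. By~\eqref{eq:Psi}, they are
smaller than $\Delta-1$ and hence inactive. By~\eqref{eq:Psi-mono},
decreasing~$\xi_i$ strictly decreases the other two terms. So $x$ is not a
local minimum.

Consider an update of~$\xi_k$ at a point where
$|\xi_{k+1}-\xi_{k-1}|=1+u$ with $0<u\le1$. After a reflection, we can
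assume $\xi_{k+1}>\xi_{k-1}$. The values $\xi_k=\xi_{k-1}+1+t$ with
$0\le t\le u$ are feasible. For them, all terms are non-positive except
possibly
\[
f_{k+1,k-1}=\Psi(3+t,u)=:A(t),\qquad f_{k,k-1}=\Psi(2-u+t,t)=:B(t).
\]
By Lemma~\ref{th:psi}(iii) and~\eqref{eq:Psi}, $A$~is positive and strictly
decreasing. By~\eqref{eq:Psi-mono}, $B$~is strictly increasing. Moreover,
\[
B(0)=0<A(0),\qquad B(u)=\Psi(2,u)>\Psi(3+u,u)=A(u).
\]
Hence $f=\max\{A,B\}$ has a unique minimizer $t=u'$ on $[0,u]$, and
$0<u'<u$. By convexity, it is the unique minimizer on the whole line. After
the update, $|\xi_{k+2}-\xi_k|=1+u'$. This is the situation assumed above,
with $k+1$ in place of~$k$. By induction, all minimizers are unique and all
iterates have $f\ge\Delta-1>0$.
\end{proof}

The successive values of~$u$ decrease to a limit~$u^*$. The equation
$A(u')=B(u')$ gives $\Psi(3+u^*,u^*)=\Psi(2,u^*)$, so $u^*=0$. The iterates
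therefore approach a cycle through six vertices of a unit cube, as
in~\cite{Powell}. Convergence theorems that assume unique block minimizers,
such as those in~\cite{Tseng}, need this uniqueness at the limit points.
Theorem~\ref{th:three} shows that uniqueness at all iterates does not
suffice, even for a convex function.

\section{Problems with Persistent Directions}
\label{sec:P}

In each example above, some move is available at a limit point but not at
the iterates near it. We now exclude this. Call $d\in V$ {\em admissible\/}
at $x\in X$ if
\[
x+\lambda d\in X\quad\text{and}\quad f(x+\lambda d)\le f(x)
\]
for some $\lambda>0$, and hence for all smaller $\lambda>0$. The pair
$(X,f)$ has {\em property\/}~(P) if, for every~$d$, the set of points at
which $d$ is admissible is open in~$X$. A set~$X$ has~(P) if the pair
$(X,0)$ has it.

The condition and its name are adapted from approximation theory, where
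Brown \cite{Brown} introduced a version for norms to obtain continuity of
metric projections. Versions for convex sets appear in
\cite{Wegmann,Balashov}, and the role of analyticity is known from
parametric optimization \cite{Bank}. The next two lemmas are variants of
these results, proved here in the form we need.

\begin{lemma}
\label{th:classes}
Let $f$ and~$g$ be maxima of finitely many convex functions $V\to\R$, each
of which is strictly convex or real-analytic on~$V$. Then the set
$\{\,x\mid g(x)\le0\,\}$ has~{\rm(P)}. If a set~$X$ has~{\rm(P)}, then so
does $(X,f)$.
\end{lemma}

\begin{proof}
Let $h$ be one of the functions and let $d\ne0$ be admissible for $(V,h)$
at~$x$. If $h(x+\lambda d)<h(x)$ for some $\lambda>0$, the same holds
near~$x$. Otherwise $h$ is constant on a segment with direction~$d$. Then
$h$ is analytic, so it is constant on the line $x+\R d$, and by convexity on
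every parallel line \cite[\S8]{Rock}. Thus $(V,h)$ has~(P).

A direction admissible for a maximum at~$x$ is admissible for all terms
active at~$x$, and the other terms are inactive near~$x$. So $(V,f)$ and
$(V,g)$ have~(P). The first claim follows, because a point with $g(x)<0$ is
interior to the set, and at a point with $g(x)=0$ the feasible directions
are admissible for $(V,g)$. The second follows because $d$ is admissible for
$(X,f)$ iff it is admissible for both $(X,0)$ and $(V,f)$.
\end{proof}

\begin{lemma}
\label{th:continuous}
If $(X,f)$ has~{\rm(P)}, then for every subspace~$I$ the map
$x\mapsto M_I(x)$ is continuous on~$X$ in the Hausdorff metric.
\end{lemma}

\begin{proof}
Let $x_k\to x$ in~$X$. The non-empty compact convex sets $M_I(x_k)$ lie in a
common bounded sublevel set. By the Blaschke selection theorem, it suffices
to show that if they converge to a compact convex set~$S$, then $S=M_I(x)$.
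We have $S\subseteq X\cap(x+I)$, and $f$ is constant on~$S$ by continuity.
So it is enough to prove $M_I(x)\subseteq S$.

Suppose $z\in M_I(x)\setminus S$. Take a linear function~$\ell$ with
$\ell(z)<\min_S\ell$, and let $z_k$ minimize~$\ell$ on $M_I(x_k)$. Along a
subsequence, $z_k\to z'\in S$. The direction $d=z-z'\in I$ is admissible
at~$z'$, hence at~$z_k$ for large~$k$ in this subsequence. Then
$z_k+\lambda d\in M_I(x_k)$ for some $\lambda>0$. As $\ell(d)<0$, this
contradicts the choice of~$z_k$.
\end{proof}

\subsection{Sufficiency}

We use two results of~\cite{WP}, transferred to convex~$f$ by the epigraph
form described in \S5 there. An iteration~\eqref{eq:ri} takes an interior
local minimum to an interior local minimum \cite[Theorem~13]{WP}. Next, let
$q$ be a composition of maps~$p_I$ as in~(B) that includes every $I\in\I$,
and let $r=\dim X+2$. If $f(q^r(x))=f(x)$, then $q^r(x)$ is an interior
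local minimum \cite[Theorem~18]{WP}.

\begin{theorem}
\label{th:positive}
If $(X,f)$ has~{\rm(P)} and bounded sublevel sets, then {\rm(A)}, {\rm(B)}
and {\rm(C)} hold for every~$\I$. Moreover, for any maps~$p_I$ as
in~{\rm(B)} and any periodic order, every limit point of the sequence
$x_{n+1}=p_{I_n}(x_n)$ is an interior local minimum.
\end{theorem}

\begin{proof}
For~(A), let $(x_n)$ satisfy~\eqref{eq:any}. Let $R_n$ be the set of $n$th
terms of the sequences~\eqref{eq:ri} with the same start and order. We claim
that $x_n$ is in the closure of~$R_n$. This is clear for $n=1$. If
$y_k\in R_n$ and $y_k\to x_n$, then $M_{I_n}(y_k)\to M_{I_n}(x_n)$ by
Lemma~\ref{th:continuous}. The relative interior of a convex set is dense in
it, so $x_{n+1}$ is a limit of points of
$\ri M_{I_n}(y_k)\subseteq R_{n+1}$. This proves the claim. Hence
$\nu_{\ri}(x_1)\le f(x_n)$ for all~$n$, which gives~(A).

The Steiner point of a non-empty compact convex set lies in its relative
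interior and is continuous in the Hausdorff metric \cite{Schneider}. Taking
$p_I(x)$ to be the Steiner point of $M_I(x)$ gives~(B).

For the last claim, let $q$ be the composition of the maps~$p_I$ over one
period. Let $\Omega$ be the set of limit points of the bounded sequence
$(q^n(x_1))$. Since the objective never increases, $f$~is constant
on~$\Omega$. Take $y=\lim_j q^{n_j}(x_1)\in\Omega$. A subsequence of
$q^{n_j-r}(x_1)$ converges to some $y'\in\Omega$, and $y=q^r(y')$ by
continuity. As $f(y)=f(y')$, the point~$y$ is an interior local minimum.
Every limit point of $(x_n)$ arises from a point of~$\Omega$ by applying the
first few maps of a period, so it is an interior local minimum too. Since
$(x_n)$ is bounded, (C)~follows.
\end{proof}

The last paragraph uses only~(B). It thus sharpens the convergence theorem
of~\cite{WP} from pre-interior to interior local minima.

\begin{corollary}
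\label{th:norms}
Let $N$ be a norm. Consider all problems with bounded sublevel sets in which
$X$ is a polyhedron and $f$ is a maximum of finitely many functions
$N(Ax+b)+\ell(x)$ with $\ell$~affine. Each of {\rm(A)}, {\rm(B)}, {\rm(C)}
holds for all these problems iff $N$ is polyhedral.
\end{corollary}

\begin{proof}
If $N$ is polyhedral, $f$~is a maximum of finitely many affine functions,
and we apply Lemma~\ref{th:classes} and Theorem~\ref{th:positive}. Otherwise
we apply Theorem~\ref{th:two}.
\end{proof}

\begin{corollary}
\label{th:cones}
Let $C\subseteq\R^m$ be a closed convex cone. Consider all problems with
bounded sublevel sets, a linear objective, and finitely many constraints,
each a linear inequality or of the form $Ax+b\in C$. Statement~{\rm(A)}
holds for all these problems iff $C$ is polyhedral.
\end{corollary}

\begin{proof}
The polyhedral case is as before. Otherwise $B=C\cap[-1,1]^m$ is not a
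polytope. Neither is $B-B$, because convex Minkowski summands of polytopes
are polytopes \cite{Schneider}. So $B-B$ is the unit ball of a
non-polyhedral norm~$N$ on $\Span C$. We have $N(w)\le\tau$ iff $w=c_1-c_2$
for some $c_1,c_2\in C$ with $\|c_1\|_\infty,\|c_2\|_\infty\le\tau$.

Using this, write the epigraph form of~\eqref{eq:two} as a problem of the
required type, and include all new variables in both blocks. Its sublevel
sets are bounded. Its sets of block minimizers project onto those
of~\eqref{eq:two}, and so do their relative interiors
\cite[Theorem~6.6]{Rock}. By Theorem~\ref{th:two}, $\nu=-1$ and
$\nu_{\ri}\ge0$ at every feasible point with $s,t>0$.
\end{proof}

\subsection{Necessity}

Among general convex sets, polyhedrality is not the dividing line, as
Lemma~\ref{th:classes} shows. For statements (B) and~(C), property~(P) is,
in the following sense.

\begin{theorem}
\label{th:converse}
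For a non-empty compact convex set $K\subseteq\R^m$, the following are
equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item $K$ has~{\rm(P)}.
\item Statement {\rm(B)} holds on $X=K$ for every linear~$f$ and every~$\I$.
\item Statement {\rm(C)} holds on $X=K\times[0,1]^3$ for every strongly
convex $C^\infty$ function~$f$ and every~$\I$.
\end{enumerate}
If {\rm(i)} fails, then {\rm(iii)} fails for a problem with two
complementary subspaces and a single local minimum.
\end{theorem}

\begin{proof}
A product of sets with~(P) has~(P). So (i) implies (ii) and~(iii) by
Lemma~\ref{th:classes} and Theorem~\ref{th:positive}.

Let (i) fail. After translating~$K$ and scaling the direction, we have
$0,d\in K$ and points $z_k\in K$ such that $z_k\to0$ and
\begin{equation}
z_k+\lambda d\notin K\qquad\text{for all }\lambda>0.
\label{eq:blocked}
\end{equation}
Take $I=\Span\{d\}$ and a linear~$f$ with $f(d)<0$. Then
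$M_I(z_k)=\{z_k\}$ but $0\notin M_I(0)$, so (ii) fails.

To refute~(iii), we make the iterates follow the points~$z_k$. Let
\[
X'=\{\,(w,u,\lambda,v)\mid w+\lambda d\in K,\;\;u,\lambda,v\in[0,1]\,\},
\]
with the two blocks $(w,u)$ and $(\lambda,v)$. The linear bijection that
replaces~$w$ by $w+\lambda d$ maps $X'$ onto $K\times[0,1]^3$, so it
suffices to work on~$X'$.

Fix a $C^\infty$ function $\beta\colon\R\to\R$ that is supported in
$(\frac12,2)$ and equals~$1$ near~$1$. Fix also a compactly supported
$C^\infty$ map $\chi\colon\R^m\to\R^m$ with $\chi(w)=w$ near
$K-[0,1]d$. For $\eta>0$ to be chosen, pass to a subsequence with
$\|z_k\|\le\eta e^{-k^2}$ and put
\[
\gamma(v)=\sum_{k\ge1}\beta(4^kv)\,z_k .
\]
The $j$th derivative of the $k$th term is bounded by
$c_j\eta4^{jk}e^{-k^2}$, where $c_j$ depends only on $j$ and~$\beta$. Hence
$\gamma$ is $C^\infty$, and $\gamma,\gamma',\gamma''$ are uniformly
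$O(\eta)$. Further, $\gamma(0)=\gamma'(0)=0$, and $\gamma=z_k$
near~$4^{-k}$. Define
\[
f(w,u,\lambda,v)=\|w\|^2+(1-\lambda)^2+u^2-uv+v^2-2\langle\chi(w),\gamma(v)\rangle .
\]
The Hessian of the quadratic part has eigenvalues at least~$1$, and the
Hessian of the last term is uniformly $O(\eta)$. We choose $\eta$ so small
that $f$ is strongly convex and $2|\langle w,\gamma'(v)\rangle|\le v$
on~$X'$.

At a local minimum we have $u=v/2$, and so
\[
\partial f/\partial v=\tfrac32v-2\langle w,\gamma'(v)\rangle\ge\tfrac12v .
\]
This forces $v=u=0$. Since $\lambda d\in K$, the value $w=0$ is feasible,
and it is optimal because $\gamma(0)=0$. Optimality in~$\lambda$ then gives
$\lambda=1$. So the only local minimum is $(0,0,1,0)$, with value~$0$.

All block minimizers are unique. If $\lambda=0$ and $v=4^{-k}$, the first
block sets $w=z_k$ and $u=v/2$. At this new point, \eqref{eq:blocked} forces
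the second block to keep $\lambda=0$. It sets $v=u/2=4^{-k-1}$, because
$\gamma'$, and with it $\partial f/\partial v$, vanishes there. Repeating a
block changes nothing. Thus in any order, the sequence starting from
$(z_1,\frac18,0,\frac14)$ converges to the origin, where $f=1$. Every
pre-interior local minimum is a local minimum, so (C) fails.
\end{proof}

For statement~(A), we have proved an exact criterion only for norms and
cones (Corollaries \ref{th:norms} and~\ref{th:cones}). We do not claim that
(P) is necessary for~(A) on general convex sets.

\begin{thebibliography}{99}

\bibitem{Balashov}
M.~V. Balashov.
On the $P$-property of compact convex sets.
{\em Mathematical Notes}, 71, 2002.

\bibitem{Bank}
B.~Bank, J.~Guddat, D.~Klatte, B.~Kummer, and K.~Tammer.
{\em Non-Linear Parametric Optimization}.
Akademie-Verlag, 1982.

\bibitem{BP}
J.~Bolte and E.~Pauwels.
Curiosities and counterexamples in smooth convex optimization.
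arXiv:2001.07999, 2020.

\bibitem{Brown}
A.~L. Brown.
Best $n$-dimensional approximation to sets of functions.
{\em Proc. London Math. Soc.}, 14:577--594, 1964.

\bibitem{DW}
T.~Dlask and T.~Werner.
A class of linear programs solvable by coordinate-wise minimization.
In {\em LION}, LNCS 12096, pages 52--67, 2020.

\bibitem{Klee}
V.~Klee.
Some characterizations of convex polyhedra.
{\em Acta Mathematica}, 102:79--107, 1959.

\bibitem{Powell}
M.~J.~D. Powell.
On search directions for minimization algorithms.
{\em Mathematical Programming}, 4:193--201, 1973.

\bibitem{Rock}
R.~T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Schneider}
R.~Schneider.
{\em Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, 2nd edition, 2014.

\bibitem{Tseng}
P.~Tseng.
Convergence of a block coordinate descent method for nondifferentiable minimization.
{\em J. Optim. Theory Appl.}, 109:475--494, 2001.

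\bibitem{VW}
V.~Vor\'a\v{c}ek and T.~Werner.
Convergence of some convex message passing algorithms to a fixed point.
In {\em ICML}, 2024. arXiv:2403.07004.

\bibitem{Wegmann}
R.~Wegmann.
Some properties of the peak-set-mapping.
{\em J. Approximation Theory}, 8, 1973.

\bibitem{WP}
T.~Werner and D.~Pr\r{u}\v{s}a.
Relative interior rule in block-coordinate minimization.
arXiv:1910.09488, 2019.

\bibitem{WPD}
T.~Werner, D.~Pr\r{u}\v{s}a, and T.~Dlask.
Relative interior rule in block-coordinate descent.
In {\em CVPR}, 2020.

\bibitem{Zangwill}
W.~I. Zangwill.
{\em Nonlinear Programming: A Unified Approach}.
Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
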